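\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{remark}
\newtheorem{openproblem}{Open Problem}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathcal H}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{\textbf{The Best Safeguard Constant of the Adaptive Reflected Gradient Method Lies between 0.525 and 0.535}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
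Shehu's parameter-free reflected gradient method keeps the product of the step size and the latest secant slope below a safeguard $\varkappa$. With a summable memory filter and summable growth factors, it was proved to converge on monotone Lipschitz variational inequalities for $\varkappa\le1/6$, while the plane rotation suggests the limit $1/\sqrt3\approx0.577$. We show that the true limit is $0.53$ to two decimal places. For every $\varkappa>\sqrt{77/270}\approx0.5340$ we construct a strongly monotone Lipschitz problem on a polyhedral cone on which the step is never cut and the iterates diverge geometrically, from a relatively open set of starting points. For every $\varkappa<\sqrt{0.276}\approx0.5254$ we prove weak convergence. Without constraints we find the threshold exactly: it is $(1-\beta)/\sqrt{3-\beta}$ when the filter tends to $\beta\in[0,\frac14]$. Thus a projection and a persistent memory each lower the threshold strictly. The examples also show that pairwise monotonicity and Lipschitz inequalities at the evaluation points and the solution cannot certify the constant-step projected reflected gradient method beyond $\lambda L=\sqrt{77/270}$.
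\end{abstract}

\section{Introduction}
\subsection{The problem and the step-size rule}
Let $C$ be a nonempty closed convex set in a real Hilbert space $\HH$, and let $B\colon\HH\to\HH$ be monotone and $L$-Lipschitz. Write $S$ for the set of $z\in C$ with $\inner{B(z)}{x-z}\ge0$ for all $x\in C$. To find a point of $S$ without knowing $L$, Shehu \cite{shehu} starts from $u_0=x_0\in C$ and any $\lambda_0>0$, and iterates
\begin{align}
x_{k+1}&=P_C\bigl(x_k-\lambda_kB(u_k)\bigr),\qquad
u_{k+1}=2x_{k+1}-x_k-\beta_{k+1}(u_k-x_k),\label{eq:scheme}\\
\lambda_{k+1}&=\min\Bigl\{\lambda_0,\ (1+\omega_k)\lambda_k,\
\varkappa\frac{\|u_{k+1}-u_k\|}{\|B(u_{k+1})-B(u_k)\|}\Bigr\}.\label{eq:rule}
\end{align}
The last entry is omitted when its denominator vanishes. The sequence $(\beta_k)$ is the \emph{filter}, the $\omega_k$ are \emph{growth factors}, and $\varkappa>0$ is the \emph{safeguard}. The main result of \cite{shehu}, its Theorem~8.5, gives weak convergence when $(\beta_k)$ and $(\omega_k)$ are summable and $\varkappa\le\frac16$.

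Let $\varkappa^\star$ be the supremum of the numbers that can replace $\frac16$ in that theorem. In \cite{shehu}, a numerical search suggests that the proof technique stops near $0.272$, the value $0.3$ works in experiments but is left uncertified, and the rotation is the worst instance found for the reflected step. Table~\ref{tab:main} shows that under constraints something worse than the rotation exists.

\begin{table}[h]
\centering\small
\caption{Safeguards for monotone Lipschitz problems, with summable growth factors.}\label{tab:main}
\begin{tabular}{llll}
\toprule
feasible set & filter & converges if & can diverge if\\
\midrule
any $C$ \cite{shehu} & summable & $\varkappa\le1/6$ & \\
any $C$ (Thms~\ref{thm:div}, \ref{thm:conv}) & summable & $\varkappa<0.52535\ldots$ & $\varkappa>0.53402\ldots$\\
$C=\HH$ (Thm~\ref{thm:free}) & $\beta_k\to0$ & $\varkappa<1/\sqrt3$ & $\varkappa>1/\sqrt3$\\
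$C=\HH$ (Thm~\ref{thm:free}) & $\beta_k\to\beta$ & $\varkappa<(1-\beta)/\sqrt{3-\beta}$ & $\varkappa>(1-\beta)/\sqrt{3-\beta}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
All statements are under Assumption~\ref{ass} below.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item \textbf{Divergence below the rotation threshold.} For every $\varkappa>\sqrt{77/270}$ and every filter tending to zero, the method diverges on some finite-dimensional strongly monotone problem (Theorem~\ref{thm:div}). Monitoring the secants between \emph{all} pairs of past evaluation points would not help.
\item \textbf{A nearly matching convergence theorem.} For summable filters the method converges weakly whenever $\varkappa^2<0.276$ (Theorem~\ref{thm:conv}). Hence
\[
0.5253<\varkappa^\star<0.5341 .
\]
\item \textbf{The exact cost of memory.} For $C=\HH$ and $\beta_k\to\beta$, the threshold is $(1-\beta)/\sqrt{3-\beta}$ (Theorem~\ref{thm:free}).
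\item \textbf{A barrier for performance estimation.} It is conjectured in \cite[Remark~10.8]{shehu} that constant steps $\lambda<1/(\sqrt3L)$ always converge, and performance estimation on the stored pairs is proposed as a way forward \cite[Appendix~C]{shehu}. With pairwise inequalities at the evaluation points and the solution, this cannot pass $\lambda L=\sqrt{77/270}$ (Corollary~\ref{cor:pep}). We do not refute the conjecture itself.
\end{enumerate}

\subsection{Related work}
With $\beta_k\equiv0$ and a constant step, \eqref{eq:scheme} is Malitsky's method \cite{malitsky}, first proved convergent for $\lambda L<\sqrt2-1$. The range was later enlarged to $\lambda L<\frac12$; see the account in \cite[Section~1.1]{chang}. If $P_C$ is replaced by an arbitrary resolvent, a pair of rotations rules out $\lambda L\ge\frac12$ \cite{shehu2}, but that example uses a skew operator in place of the normal cone. If $C=\HH$, the method is Popov's \cite{popov}, and the sharp constant step $1/(\sqrt3L)$ is, to our knowledge, due to Nguyen, Trinh and Vuong \cite{ntv}. The case $\beta=0$ of Theorem~\ref{thm:free} is an adaptive version of that result. The constant $\varkappa^\star$ lies strictly between these two thresholds. Other recent one-call methods with secant steps are analyzed in \cite{chang,ou}. We know of no earlier divergent monotone Lipschitz instance of \eqref{eq:scheme}--\eqref{eq:rule} with summable filter, summable growth factors and $\varkappa<1/\sqrt3$.

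Several of our tools are borrowed. Counterexamples obtained by interpolating a cyclically symmetric orbit were used for the heavy-ball method by Goujaud, Taylor and Dieuleveut \cite{gtd}. Ryu et al.\ \cite{ryu} observed that pairwise monotone and pairwise Lipschitz data need not have an extension with both properties and the same constants. The proof of Theorem~\ref{thm:conv} uses exponentially weighted multipliers of Zames--Falb type \cite{zf,lrp}; frequency methods were applied to optimistic gradient schemes in \cite{ap,zhang}. The orbits and the multipliers themselves are new.

\medskip\noindent\emph{Organization.}
Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:lem} reduces divergence to the existence of certain finite sequences. Sections~\ref{sec:div} and~\ref{sec:conv} bound $\varkappa^\star$ from above and below. Section~\ref{sec:free} treats $C=\HH$, and Section~\ref{sec:disc} lists what remains open. Appendix~\ref{app} verifies the multipliers.

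\section{Preliminaries}\label{sec:pre}
\begin{assumption}\label{ass}
$B$ is monotone and $L$-Lipschitz on $\HH$, $S\ne\varnothing$, $0\le\beta_k\le\frac14$, $\omega_k\ge0$ and $\sum_k\omega_k<\infty$.
\end{assumption}

We write $\Delta_jx_k=x_k-x_{k-j}$, $\Delta=\Delta_1$, $d_k=\Delta x_k$ and $e_k=u_k-x_k$. The filter then reads $e_k=d_k-\beta_ke_{k-1}$. The letter $c$ denotes positive constants that may change from line to line. The increases of the step add up to at most $\lambda_0\sum_k\omega_k$, so \eqref{eq:rule} gives, as in \cite[Proposition~8.2]{shehu},
\begin{equation}\label{eq:steps}
\min\{\lambda_0,\varkappa/L\}\le\lambda_k\le\lambda_0,\qquad
\sum_k|\Delta\lambda_k|<\infty,\qquad
\lambda_k\|B(u_k)-B(u_{k-1})\|\le\varkappa\|\Delta u_k\|.
\end{equation}

\begin{lemma}[limit passage]\label{lem:limit}
If $d_k\to0$ and $\|x_k-z\|$ converges for every $z\in S$, then $(x_k)$ converges weakly to a point of $S$.
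\end{lemma}
\begin{proof}
The iterates are bounded and $e_k\to0$. For $y\in C$, the projection inequality and monotonicity give
$0\le\inner{d_{k+1}/\lambda_k+B(u_k)}{y-x_{k+1}}\le\inner{B(y)}{y-x_k}+o(1)$.
By Minty's lemma every weak cluster point lies in $S$, and by Opial's lemma there is only one.
\end{proof}

\begin{definition}\label{def:fail}
Given a filter, the method \emph{fails at $\varkappa$} if for every $\lambda_0>0$ there are a finite-dimensional $\HH$, a polyhedral cone $C$, a strongly monotone Lipschitz $B$ with $B(0)=0$, and $\gamma>1$ with the following property. For all $x_0$ in a nonempty relatively open subset of $C$ and all growth factors, we have $\lambda_k\equiv\lambda_0$, $\|x_k\|\ge c\gamma^k$, and
\begin{equation}\label{eq:allpairs}
\lambda_0\|B(u)-B(u')\|\le\varkappa\|u-u'\|\qquad\text{for all }u,u'\in\{0,u_0,u_1,\dots\}.
\end{equation}
\end{definition}

\section{Two construction lemmas}\label{sec:lem}
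For finitely supported sequences $\Z\to\R^m$ we use the $\ell^2$ inner product and norm, and the correlations $[v,v']_j=\sum_k\inner{v_k}{v'_{k-j}}$. The next definition describes a trajectory that satisfies the required inequalities only \emph{after summation over time}. The sequence $n$ stands for the normal vectors produced by the projection.

\begin{definition}\label{def:pulse}
Let $\beta\in[0,\frac14]$. Let $x,u,n\colon\Z\to\R^m$ be finitely supported, with $u_k=2x_k-x_{k-1}-\beta(u_{k-1}-x_{k-1})$ for all $k$, and put $g_k=x_k-x_{k+1}-n_{k+1}$. The triple is a \emph{$(\beta,\varkappa)$-pulse} if
\begin{enumerate}[label=(P\arabic*),itemsep=0pt]
\item $[n,x]_0=0$ and $[n,x]_j\le0$ for all $j\in\Z$;
\item $\inner{\Delta_jg}{\Delta_ju}>0$ for all $j\ge1$;
\item $\|\Delta_jg\|<\varkappa\|\Delta_ju\|$ for all $j\ge1$.
\end{enumerate}
\end{definition}

\begin{lemma}[realization]\label{lem:real}
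If $\varkappa>\frac16$ and a $(\beta,\varkappa)$-pulse exists, then the method fails at $\varkappa$ for every filter with $\beta_k\to\beta$. If $n=0$, one can take $C=\HH$.
\end{lemma}
\begin{proof}
Let $q$ denote either of the quadratic forms $q(g,u)=\inner gu$ and $q(g,u)=\varkappa^2\|u\|^2-\|g\|^2$. Every claim about $q$ is made for both. Taking $j$ large in (P2) and (P3) shows that $q(g,u)>0$.

\medskip\noindent\emph{Step 1 (a cycle).}
Translate time so that $x,u,n,g$ are supported in $\{1,\dots,J\}$, and extend them from $\{1,\dots,2J\}$ with period $2J$. Let $\mathbf x_k=(x_{k+1},\dots,x_{k+2J})\in\R^{2Jm}$, and define $\mathbf u_k,\mathbf n_k,\mathbf g_k$ likewise. These vectors obey the linear relations of Definition~\ref{def:pulse}. For $|j|\le J$ their inner products are the correlations of the pulse; for example $\inner{\mathbf n_k}{\mathbf x_{k-j}}=[n,x]_j$. By (P1), $\mathbf n_k$ is therefore normal to the cone $C'$ generated by $\mathbf x_1,\dots,\mathbf x_{2J}$ at every positive multiple of $\mathbf x_k$. With $\mathbf z_k=(\mathbf g_k,\mathbf u_k)$, (P2) and (P3) give
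\begin{equation}\label{eq:cycle}
q(\mathbf z_k-\alpha\mathbf z_j)=(1-\alpha)^2q(g,u)+\alpha\,q(\mathbf z_k-\mathbf z_j)>0
\qquad(0\le\alpha\le1,\ k\not\equiv j\bmod 2J).
\end{equation}

\medskip\noindent\emph{Step 2 (a spiral).}
For $\gamma\ge1$ let $\mathbf g^\gamma_k=\mathbf x_k-\gamma\mathbf x_{k+1}-\gamma\mathbf n_{k+1}$, and let $\mathbf u^\gamma$ be the unique periodic solution of
\[
\mathbf u^\gamma_k=2\mathbf x_k-\gamma^{-1}\mathbf x_{k-1}-\beta\gamma^{-1}(\mathbf u^\gamma_{k-1}-\mathbf x_{k-1}).
\]
The pairs $\mathbf z^\gamma_k=(\mathbf g^\gamma_k,\mathbf u^\gamma_k)$ are continuous in $\gamma$. By compactness we can fix $\gamma>1$ so that the positivity in \eqref{eq:cycle} holds for them. For $k\equiv j$ we have $q(\mathbf z^\gamma_k-\alpha\mathbf z^\gamma_j)=(1-\alpha)^2q(\mathbf z^\gamma_k)$. Hence $q(\gamma^k\mathbf z_k^\gamma)$ and $q(\gamma^k\mathbf z^\gamma_k-\gamma^j\mathbf z^\gamma_j)$ are at least $c\gamma^{2k}$ for all $j<k$.

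For $k\ge0$ put $x'_k=\gamma^k\mathbf x_k$ and $g'_k=\gamma^k\mathbf g^\gamma_k$. Then $x'_k-g'_k=x'_{k+1}+\gamma^{k+1}\mathbf n_{k+1}$, so $x'_{k+1}=P_{C'}(x'_k-g'_k)$. Let $u'_k$ be computed from $(x'_k)$ by the given filter, with $u'_0=x'_0$. The error $\epsilon_k=\|\gamma^{-k}u'_k-\mathbf u^\gamma_k\|$ satisfies $\epsilon_k\le\frac14\epsilon_{k-1}+c|\beta_k-\beta|$. Thus $\epsilon_k\to0$ and $\max_{j\le k}\gamma^j\epsilon_j=o(\gamma^k)$. With $z'_k=(g'_k,u'_k)$ and $z'_{-1}=0$, there is therefore a $K$ such that
\[
q(z'_k-z'_j)\ge c\gamma^{2k}\qquad(k\ge K,\ -1\le j<k).
\]

\medskip\noindent\emph{Step 3 (the first $K$ iterations).}
Let $x''_k=(9/10)^k$ and $g''_k=x''_k-x''_{k+1}=x''_k/10$, and let $u''_k$ come from the filter with $u''_0=1$. By induction $e''_k/d''_k\in[0,1]$ for $k\ge1$. Since $\Delta u''_k=2d''_k-(1+\beta_k)e''_{k-1}$, we get $\Delta u''_k/d''_k\in[\frac{11}{18},2]$. So $u''_k$ decreases strictly to $0$, and $\Delta g''_k/\Delta u''_k\in[\frac1{20},\frac16]$. By summation, every chord between the points $(u''_k,g''_k)$ and $(0,0)$ has slope in this interval, so $q$ is positive on it.

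Set $x_k=(x'_k,Ax''_k)$, and form $u_k$, $g_k$ and $z_k=(g_k,u_k)$ in the same way, with $z_{-1}=0$. For a large constant $A$,
\begin{equation}\label{eq:spiral}
q(z_k-z_j)\ge c\gamma^{2k}\quad(-1\le j<k),\qquad\|z_k\|=O(\gamma^k).
\end{equation}
Let $C=C'\times\R$, or let $C$ be the whole space if $n=0$. Then $x_{k+1}=P_C(x_k-g_k)$.

\medskip\noindent\emph{Step 4 (the operator).}
Let $\mu=(\gamma-1)/4$. Put $F(0)=0$, and $F(u)=g_k+\mu(u-u_k)$ on the closed ball $D_k$ with centre $u_k$ and radius $\varepsilon\gamma^k$. For small $\varepsilon$, \eqref{eq:spiral} persists when each $z_k$ is replaced by $(F(u),u)$ for any $u\in D_k$. In particular the balls are disjoint and miss $0$, and for some $\nu\in(0,\frac12)$
\[
\inner{F(u)-F(u')}{u-u'}\ge\nu\bigl(\|F(u)-F(u')\|^2+\|u-u'\|^2\bigr)
\]
on the whole domain of $F$. This says that $F-\frac1{2\nu}I$ is Lipschitz with constant $(\frac1{4\nu^2}-1)^{1/2}<\frac1{2\nu}$. Kirszbraun's theorem \cite{kirszbraun} extends it to the whole space with the same constant. The extended $F$ is strongly monotone and Lipschitz. Take $B=F/\lambda_0$.

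\medskip\noindent\emph{Step 5 (the run).}
Start the method at $\tilde x_0\in C$ with $\|\tilde x_0-x_0\|<\varepsilon/4$. Suppose $\|\tilde x_j-x_j\|\le\varepsilon\gamma^j/4$ for $j\le k$. The filter gives $\|\tilde u_j-u_j\|\le(1+\frac83)\varepsilon\gamma^j/4$, so $\tilde u_j\in D_j$. By Step~4, \eqref{eq:allpairs} holds for these points, and hence $\lambda_k=\lambda_0$. Since $P_C$ is nonexpansive, $\|\tilde x_{k+1}-x_{k+1}\|\le(\frac14+\mu)\varepsilon\gamma^k=\varepsilon\gamma^{k+1}/4$. This closes the induction. Finally, $\|\mathbf x_k\|$ is a positive constant, so $\|\tilde x_k\|\ge c\gamma^k$ if $\varepsilon$ is small.
\end{proof}

We build pulses one coordinate at a time. Put $a=1-\beta$ and
\[
E(j)=[g,u]_j+[g,u]_{-j},\qquad\text{so that}\qquad\inner{\Delta_jg}{\Delta_ju}=E(0)-E(j).
\]
A finitely supported real sequence $\xi$ \emph{generates} the coordinate $x_k=\xi_k+\beta\xi_{k-1}$, $u_k=2\xi_k-a\xi_{k-1}$, $n_k=0$, which obeys the filter relation. Its contribution to $E(j)$ is
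\begin{equation}\label{eq:E}
a\bigl(a\Gamma(j)-\Gamma(j-1)-\Gamma(j+1)\bigr),\qquad\Gamma(j)=[\Delta\xi,\Delta\xi]_j,
\end{equation}
because $-2\re\bigl[(1+\beta\bar w)(1-\bar w)w(2-aw)\bigr]=a(a-w-\bar w)|1-w|^2$ for $|w|=1$.

The \emph{drift} of strength $D>0$ and length $N$ is the coordinate generated by the $\xi$ whose increments $\Delta\xi_k$ equal $\sqrt{D/N}$ for $1\le k\le N$, equal $-\sqrt{D/N^3}$ on the next $N^2$ indices, and vanish elsewhere. Write $T(j)=(1-|j|/N)_+$.

\begin{lemma}[drift]\label{lem:drift}
Fix $D$ and let $N\to\infty$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The drift contributes $-a(2-a)DT(j)+o(1)$ to $E(j)$, uniformly in $j$. For fixed $j$ it contributes $(2-a)^2Dj^2+o(1)$ to $\|\Delta_ju\|^2$. It has $\|g\|=O(1)$ and $\|\Delta g\|\to0$.
\item Consider triples indexed by $N$ that have the drift as one coordinate. Suppose $g=g^\circ+\tilde g$, where $g^\circ$ does not depend on $N$, $\|\Delta\tilde g\|\to0$ and $\|\tilde g\|=o(N)$. If $\|\Delta_jg^\circ\|<\varkappa\liminf_N\|\Delta_ju\|$ for each $j\ge1$, then (P3) holds for large $N$.
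\end{enumerate}
\end{lemma}
\begin{proof}
(a) The negative part of $\Delta\xi$ has norm $\sqrt{D/N}$. Hence $\Gamma=DT+o(1)$ uniformly and $\|\Delta\Delta\xi\|\to0$. The claims follow.

(b) In the drift coordinate, $u_k=0$ for $k\le0$ and $\Delta u_k\ge\sqrt{D/N}$ for $1\le k\le N$. Therefore
\[
\|\Delta_ju\|^2\ge\frac DN\sum_{k=1}^N\min\{j,k\}^2\ge\frac D3\min\{j,N\}^2.
\]
Also $\|\Delta_j\tilde g\|\le\min\{j\|\Delta\tilde g\|,2\|\tilde g\|\}=o(\min\{j,N\})$ uniformly in $j$, and $\|\Delta_jg^\circ\|\le2\|g^\circ\|$. So for large $N$, (P3) holds for all $j$ beyond a bound independent of $N$. The hypothesis covers the finitely many other $j$.
\end{proof}

\section{Divergence under constraints: main result and proof}\label{sec:div}
\begin{theorem}\label{thm:div}
For every $\varkappa>\sqrt{77/270}$ and every filter in $[0,\frac14]$ with $\beta_k\to0$, the method fails at $\varkappa$ in the sense of Definition~\ref{def:fail}.
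\end{theorem}
\begin{proof}
By Lemma~\ref{lem:real} it suffices to find a $(0,\varkappa)$-pulse. We use three coordinates, marked by superscripts, and $u_k=2x_k-x_{k-1}$. Fix $b$ slightly below $\frac25$, and let $N\to\infty$. Let $\delta_i$ be the unit sequence at index $i$.

\medskip\noindent\emph{Step 1 (construction and the normal cone).}
We shall arrange that $[n,x]_j=-r(j)$, where
\[
r(j)=0\quad(j\le1),\qquad r(2)=\tfrac3{10},\qquad r(j)=bT(j)\quad(j\ge3).
\]
This gives (P1). The first coordinate is a unit jump followed by a slow return:
\[
x^{(1)}_k=0\ \ (k<0),\qquad x^{(1)}_k=T(k)\ \ (k\ge0),\qquad
n^{(1)}=\tfrac3{10}\delta_1+\bigl(b-\tfrac3{10}\bigr)\delta_2.
\]
It misses the desired correlation by
\[
\chi_j:=r(j)+[n^{(1)},x^{(1)}]_j=r(j)+\tfrac3{10}x^{(1)}_{1-j}+\bigl(b-\tfrac3{10}\bigr)x^{(1)}_{2-j}.
\]
In each of the cases $j\le1$, $j=2$ and $j\ge3$ we have $\chi_j=bT(j)+O(1/N)$, and $\chi_j=0$ for $|j|>N$. So $\|\chi\|=O(N^{1/2})$ and $\|\Delta\chi\|=O(N^{-1/2})$. The second coordinate removes the discrepancy:
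\[
x^{(2)}=N^{-1/4}\delta_0,\qquad n^{(2)}=-N^{1/4}\chi,\qquad[n^{(2)},x^{(2)}]_j=-\chi_j.
\]
The third coordinate is the drift of strength $b$ and length $N$, which has $n^{(3)}=0$. Thus $[n,x]_j=-r(j)$ exactly.

\medskip\noindent\emph{Step 2 (monotonicity).}
In $\ell^2$ we have $\Delta x^{(1)}\to\delta_0$ and $\Delta x^{(2)}\to0$. Hence $\Gamma(j):=[\Delta x,\Delta x]_j=\delta_0(j)+bT(j)+o(1)$ uniformly. The part of $[g,u]_j$ that involves $n$ is
$-\sum_k\inner{n_{k+1}}{2x_{k-j}-x_{k-j-1}}=2r(j+1)-r(j+2)$.
The rest of $E(j)$ is given by \eqref{eq:E} with $a=1$. So
\[
E(j)=\Gamma(j)-\Gamma(j-1)-\Gamma(j+1)+2r(1+j)-r(2+j)+2r(1-j)-r(2-j).
\]
Substitution gives
\[
E(0)=\tfrac25-b+o(1),\qquad E(1)=-\tfrac25-2b+o(1),\qquad\sup_{j\ge2}|E(j)|=o(1).
\]
Since $b<\frac25$, (P2) holds for large $N$.

\medskip\noindent\emph{Step 3 (secant slopes).}
We have $\|\Delta n^{(2)}\|=O(N^{-1/4})$ and $\|n^{(2)}\|=O(N^{3/4})$. So $g$ splits as in Lemma~\ref{lem:drift}(b), where $-g^\circ$ lies in the first coordinate and has the three consecutive entries $1,\frac3{10},b-\frac3{10}$. The sequence $\Delta_ju^{(1)}$ tends to $(2,1,\dots,1,-1)$, with $j-1$ ones. Hence $\|\Delta_ju\|^2\to j+4+bj^2$. At $b=\frac25$ the values are
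\[
\begin{array}{l|ccc}
 & j=1 & j=2 & j\ge3\\ \hline
\|\Delta_jg^\circ\|^2 & 1.54 & 2 & 2.2\\
j+4+bj^2 & 5.4 & 7.6 & \ge10.6
\end{array}
\]
The largest ratio is $1.54/5.4=77/270<\varkappa^2$. For $b$ close enough to $\frac25$ all ratios stay below $\varkappa^2$, and Lemma~\ref{lem:drift}(b) gives (P3).
\end{proof}

\begin{remark}[the mechanism]
After Step~1 of Lemma~\ref{lem:real}, each iteration makes a unit move in a new orthogonal direction, on top of an almost constant drift. The operator keeps pushing in the two previous directions, with weights close to $0.3$ and $0.1$, and the cone absorbs this push. Consecutive values of $B$ thus overlap, which lowers the squared numerator of the secant slope from $2$ to $1.54$. The drift raises the squared denominator from $5$ to $5.4$ and restores monotonicity between distant iterates.
\end{remark}

\begin{corollary}[barrier for pairwise certificates]\label{cor:pep}
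For every $\lambda>\sqrt{77/270}$ there are $C$, $B$, a solution $z$, and an unbounded run of $x_{k+1}=P_C(x_k-\lambda B(u_k))$, $u_k=2x_k-x_{k-1}$, $x_{-1}=x_0$, such that $B$ is monotone and $1$-Lipschitz on $\{z,u_0,u_1,\dots\}$. Hence no argument that uses $B$ only through the pairwise inequalities on this set can prove boundedness for $\lambda L>\sqrt{77/270}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:div} with $\beta_k\equiv0$ and $\lambda_0=\varkappa=\lambda$, and use \eqref{eq:allpairs}.
\end{proof}

\section{Convergence under constraints}\label{sec:conv}
Put $\vartheta=0.276$. For $0<t<1$ and $|w|=1$ write $\zeta=tw$. Call a pair of functions $(\sigma_t,m_t)$ of $w$ \emph{admissible} if, with $j$ ranging over $1,\dots,8$,
\begin{itemize}[itemsep=0pt]
\item $\sigma_t$ is a nonnegative combination of $1$ and the $|1-\zeta^j|^2$;
\item $m_t$ is a nonnegative combination of $1$, the $1-\zeta^j$, the $1-\bar\zeta^{\,j}$, and $|1-\zeta|^2$.
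\end{itemize}
The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}[multipliers]\label{lem:mult}
For every $t\in(0,1)$ there are $\nu_t\in[1,2]$ and an admissible pair, with coefficients bounded independently of $t$, such that for all $|w|=1$
\[
\mathcal G_t:=2\re\bigl[(1-\bar\zeta)m_t\bigr]
-\frac{|m_t-\sigma_t\zeta(2-\zeta)|^2}{\nu_t|1-\zeta|^2}
-\vartheta\nu_t|\zeta(1-\zeta)(2-\zeta)|^2\ \ge\ 0 .
\]
\end{lemma}

\begin{theorem}\label{thm:conv}
Under Assumption~\ref{ass}, let $\sum_k\beta_k<\infty$ and $\varkappa^2<0.276$. Then for every $\lambda_0>0$ and $x_0\in C$ the iterates of \eqref{eq:scheme}--\eqref{eq:rule} converge weakly to a point of $S$, and $\sum_k\|d_k\|^2<\infty$.
\end{theorem}
\begin{proof}
Fix $z\in S$ and translate it to $0$. Let $\rho_k=\max\{\|x_k\|,\|u_k\|\}$. Since $0=P_C(-\lambda_kB(0))$, we have $\rho_{k+1}\le c\rho_k$. Let $t_*>0$ be the smaller of $1$ and the radius of convergence of $\sum_k\rho_kt^k$.

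Fix an index $M$ and put $\eta=\sum_{k>M}(\beta_k+|\Delta\lambda_k|)$, which tends to $0$ as $M\to\infty$. In Steps~1--3 we renumber the run so that $M$ becomes $0$. The constants $c$ do not depend on $M$, $k$ or $t$.

\medskip\noindent\emph{Step 1 (the available inequalities).}
Let $R_k=\max_{0\le i\le k}\rho_i$, and reset $x_k=0$ for $k<0$. For $k\ge1$ put
\[
h_k=-\lambda_{k-1}\bigl(B(u_{k-1})-B(0)\bigr),\qquad f_k=\lambda_{k-1}\inner{B(0)}{x_k}\ge0,
\]
and let both vanish for $k\le0$. For all $k\in\Z$ put $d_k=\Delta x_k$, $n_k=h_k-d_k$ and $v_k=2x_{k-1}-x_{k-2}$. All these vectors are $O(R_k)$. For $k\ge1$ the projection inequality reads
\begin{equation}\label{eq:proj}
\inner{n_k}{x_k-y}\ge\lambda_{k-1}\inner{B(0)}{x_k-y}\qquad(y\in C).
\end{equation}
The choice $y=0$ shows that $f_k=O(R_k^2)$.

Write $A_k\gtrsim A'_k$ if $A_k\ge A'_k$ for $k<0$ and $A_k\ge A'_k-\epsilon_kR_k^2-\epsilon'_kR_0^2$ for $k\ge0$, with nonnegative weights such that $\sum_k\epsilon_k\le c\eta$ and $\sum_k\epsilon'_k\le c$. For $1\le j\le8$ and $0<t\le1$ we claim
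\begin{gather}
-\inner{h_k}{v_k}\gtrsim0,\qquad-\inner{\Delta_jh_k}{\Delta_jv_k}\gtrsim0,\qquad
\varkappa^2\|\Delta v_k\|^2\gtrsim\|\Delta h_k\|^2,\label{eq:B}\\
\inner{n_k}{x_k-x_{k-j}}\gtrsim f_k-f_{k-j},\qquad
\inner{n_k}{x_k-t^{2j}x_{k+j}}\gtrsim f_k-t^{2j}f_{k+j},\label{eq:C1}\\
\inner{n_k}{x_k}\gtrsim0,\qquad\inner{\Delta n_k}{d_k}\gtrsim0.\label{eq:C2}
\end{gather}
For $k<0$ these are trivial, and for $0\le k\le9$ every term is $O(R_0^2)$. Let $k\ge10$. For $i\ge2$ we have $\|v_i-u_{i-1}\|\le2\beta_{i-1}R_i$. Replacing each $v_i$ by $u_{i-1}$, and each step size by $\lambda_{k-1}$, therefore causes errors of the permitted form, because only indices within a bounded distance of $k$ occur. After this replacement, \eqref{eq:B} is monotonicity together with the last part of \eqref{eq:steps}. Inequality \eqref{eq:proj} at the points $x_{k-j}$, $t^{2j}x_{k+j}$ and $0$ of $C$ gives \eqref{eq:C1} and the first part of \eqref{eq:C2}. For the second part, add the two inequalities \eqref{eq:C1} with $j=t=1$, the first at $k$ and the second at $k-1$.

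\medskip\noindent\emph{Step 2 (the increments control the distance).}
Let $V_k=\|x_k\|^2-2\inner{h_k}{d_k}$. We have $\|x_k\|^2-\|x_{k-1}\|^2\le2\inner{h_k-n_k}{x_k}$ and $x_k=v_k+d_k-d_{k-1}$. With \eqref{eq:B}, \eqref{eq:C2} and $\Delta v_k=2d_{k-1}-d_{k-2}$, this gives
\begin{equation}\label{eq:fejer}
V_k-V_{k-1}\lesssim-2\inner{\Delta h_k}{d_{k-1}}\lesssim c\bigl(\|d_{k-1}\|^2+\|d_{k-2}\|^2\bigr).
\end{equation}
Summing, $\|x_K\|^2\le c\bigl(R_0^2+\sum_{k\le K}\|d_k\|^2+\eta R_K^2+R_K\|d_K\|\bigr)$. The filter gives $R_K\le c(R_0+\max_{k\le K}\|x_k\|)$. For small $\eta$, Young's inequality now yields
\begin{equation}\label{eq:R}
R_K^2\le c\Bigl(R_0^2+\sum_{k\le K}\|d_k\|^2\Bigr).
\end{equation}

\medskip\noindent\emph{Step 3 (master estimate).}
Let $t_*/2\le t<t_*$ and $\mathcal D(t)=\sum_kt^{2k}\|d_k\|^2<\infty$. By \eqref{eq:R}, $t^{2k}R_k^2\le c(R_0^2+\mathcal D(t))$. Multiply \eqref{eq:B}--\eqref{eq:C2} by $t^{2k}$ and sum over $k\in\Z$. The errors add up to at most $cR_0^2+c\eta\mathcal D(t)$. The right-hand sides in \eqref{eq:C1} add up to $(1-t^{2j})\sum_kt^{2k}f_k\ge0$ and to $0$, respectively.

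Let $\hat x=\sum_kx_k\zeta^k$ in the complexification of $\HH$, and similarly for the other sequences. Then $\hat v=\zeta(2-\zeta)\hat x$ and $\hat n=\hat h-(1-\zeta)\hat x$. The sequences $(x_{k-j})$ and $(t^{2j}x_{k+j})$ have transforms $\zeta^j\hat x$ and $\bar\zeta^{\,j}\hat x$. With the multipliers of Lemma~\ref{lem:mult}, put
\[
\mathcal S=-2\sigma_t\re\inner{\hat h}{\hat v}
+\nu_t|1-\zeta|^2\bigl(\vartheta\|\hat v\|^2-\|\hat h\|^2\bigr)
+2\re\inner{\hat n}{m_t\hat x}.
\]
Each generator of an admissible pair corresponds to one of the summed inequalities. By Parseval's identity and $|\zeta(2-\zeta)|\ge t$, the mean of $\mathcal S$ over $|w|=1$ is thus at least
\[
(\vartheta-\varkappa^2)t^2\mathcal D(t)-cR_0^2-c\eta\mathcal D(t).
\]
On the other hand, completing the square in $\hat h$ gives $\mathcal S\le-\mathcal G_t\|\hat x\|^2\le0$. Hence $\mathcal D(t)\le cR_0^2$ once $M$ is large. Letting $t\uparrow t_*$ gives $\mathcal D(t_*)\le cR_0^2$.

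\medskip\noindent\emph{Step 4 (no exponential growth; limit passage).}
Return to the original numbering, and suppose $t_*<1$. Step~3 and \eqref{eq:R} show that, for all large $M$,
\[
\Sigma_M:=\sum_{k\ge M}t_*^{2k}\rho_k^2\le c\,t_*^{2M}\rho_M^2=c(\Sigma_M-\Sigma_{M+1}).
\]
So $\Sigma_M$ decays geometrically, and the radius of convergence exceeds $t_*$. This contradiction proves $t_*=1$. Step~3 now gives $\sum_k\|d_k\|^2<\infty$, and by \eqref{eq:R} the run is bounded. By \eqref{eq:fejer}, the bounded sequence $V_k$ has summable positive increments, so it converges. Since $\inner{h_k}{d_k}\to0$, the distance $\|x_k-z\|$ converges. As $z\in S$ was arbitrary, Lemma~\ref{lem:limit} applies.
\end{proof}

\begin{remark}[constant steps]
The proof uses the rule only through \eqref{eq:steps}. It therefore covers constant steps $\lambda L\le0.525$, with any summable filter and unbounded $C$. This contains the range left open in \cite[Remark~5.6]{shehu}.
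\end{remark}

\section{The unconstrained case: exact threshold}\label{sec:free}
\begin{theorem}\label{thm:free}
Under Assumption~\ref{ass}, let $\beta_k\to\beta$ and $\varkappa_\beta=(1-\beta)/\sqrt{3-\beta}$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\varkappa>\varkappa_\beta$, the method fails at $\varkappa$, with $C=\HH$.
\item If $\varkappa<\varkappa_\beta$ and $C=\HH$, every run converges weakly to a point of $S$.
\end{enumerate}
\end{theorem}
\begin{proof}
Recall that $a=1-\beta$, so $\varkappa_\beta^2=a^2/(2+a)>\frac1{36}$.

\medskip\noindent\emph{Step 1 (a pulse for (a)).}
Fix a large even $M$. Generate the first coordinate by the $\xi$ with $\Delta\xi_k=(-1)^k$ for $1\le k\le M$ and $\Delta\xi_k=0$ otherwise. Then $\Gamma(j)=(-1)^j(M-|j|)_+$. Put $E_*=a(2+a)(M-1)$. By \eqref{eq:E}, this coordinate contributes $E_*+a^2$ to $E(0)$, at most $E_*$ to $E(j)$ for $1\le j\le M$, and nothing for $j>M$. As second coordinate take the drift of strength $D=(2+a)(M-1)/(2-a)$, which contributes $-E_*T(j)+o(1)$. As $N\to\infty$ we get $E(0)\to a^2$ and $\sup_{j\ge1}E(j)\le o(1)$. This gives (P2), and (P1) holds because $n=0$.

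Let $g^\circ$ be the first coordinate of $g$. Then $\|\Delta_jg^\circ\|^2\le4\|g^\circ\|^2=4a^2M+O(1)$. By Lemma~\ref{lem:drift}(a),
\begin{align*}
\lim_N\|\Delta_1u\|^2&=(2+a)^2M+(4-a^2)M+O(1)=4(2+a)M+O(1),\\
\lim_N\|\Delta_ju\|^2&\ge4(4-a^2)(M-1)\ge4(2+a)(M-1)\qquad(j\ge2).
\end{align*}
For large $M$, Lemma~\ref{lem:drift}(b) gives (P3). Lemma~\ref{lem:real} proves (a).

\medskip\noindent\emph{Step 2 (Lyapunov recursion for (b)).}
Translate a solution to $0$. We have $d_{k+1}=-\lambda_kB(u_k)$, so $\inner{d_{k+1}}{u_k}\le0$. Together with \eqref{eq:steps} this gives
\begin{equation}\label{eq:two}
\begin{gathered}
\|x_{k+1}\|^2\le\|x_k\|^2+\|d_{k+1}-e_k\|^2-\|e_k\|^2,\\
\|d_{k+1}-(\lambda_k/\lambda_{k-1})d_k\|\le\varkappa\|2e_k-(1-\beta_k)e_{k-1}\|.
\end{gathered}
\end{equation}
Put $p_k=\Delta e_k$, $W_k=\|e_k\|^2+\|e_{k-1}\|^2$ and
\[
H_k=\|2e_k-ae_{k-1}\|^2=2a\|p_k\|^2+(1+\beta)\bigl(2\|e_k\|^2-a\|e_{k-1}\|^2\bigr).
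\]
Since $d_k=e_k+\beta_ke_{k-1}$, the second line of \eqref{eq:two} gives $\|e_{k+1}\|^2\le cW_k$. As $\beta_k\to\beta$ and $\lambda_k/\lambda_{k-1}\to1$, the two lines imply
\begin{gather*}
\|x_{k+1}\|^2\le\|x_k\|^2+a\|p_{k+1}\|^2+\beta\|e_{k+1}\|^2-(1+a\beta)\|e_k\|^2+o(W_k),\\
a\|p_{k+1}\|^2-a\beta\|p_k\|^2\le\|p_{k+1}+\beta p_k\|^2\le\varkappa^2H_k+o(W_k).
\end{gather*}
Add $\tau=(2+a)/(a(1+\beta))$ times the second line to the first. With $\mu=(2-\beta+\beta^2)/(1+\beta)$ and
$V_k=\|x_k\|^2+\mu\|p_k\|^2-\beta\|e_k\|^2-a^2\|e_{k-1}\|^2$, the result is
\begin{equation}\label{eq:V}
V_{k+1}\le V_k-\tau(\varkappa_\beta^2-\varkappa^2)H_k+o(W_k).
\end{equation}

\medskip\noindent\emph{Step 3 (summability).}
Suppose $\sum_k\|e_k\|^2=\infty$. Since $\sum_{k\le K}H_k\ge\sum_{k\le K}\|e_k\|^2$, \eqref{eq:V} forces $V_k\to-\infty$. Regard sequences indexed by $1,\dots,K$ as vectors of $\HH^K$, and let $K\to\infty$. Eventually $\sum_{k\le K}V_k\le0$, so
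\begin{equation}\label{eq:neg}
\|x\|^2+\mu\|p\|^2\le(\beta+a^2)\|e\|^2 .
\end{equation}
Let $A$ be the identity minus the right shift on $\HH^K$. It is linear and monotone, and every such operator satisfies Kato's inequality $\|A\xi\|^2\le2\|\xi\|\|A^2\xi\|$ \cite{kato}. Take $\xi_k=(x_k+\beta e_k)/(1+\beta)$. Then $\Delta\xi_k=e_k+o(\|e_{k-1}\|)$ and $x_k=\xi_k+\beta\xi_{k-1}+o(\|e_{k-1}\|)$. Up to errors $o(\|e\|)$ we therefore have $A\xi=e$, $A^2\xi=p$ and $a\|\xi\|\le\|x\|$. Kato's inequality and \eqref{eq:neg} give $a\sqrt\mu\le\beta+a^2$. This is false, because $\mu\ge\frac{29}{20}$ and $(\beta+a^2)/a=1+\beta^2/a\le\frac{13}{12}$.

Hence $\sum_k\|e_k\|^2<\infty$ and $\sum_k\|d_k\|^2<\infty$. By the first line of \eqref{eq:two}, the distance to each solution converges. Lemma~\ref{lem:limit} proves (b).
\end{proof}

For the constant filter $\beta=\frac14$ the threshold is $3/(2\sqrt{11})\approx0.452$. This is well below the value $0.5455$ computed for $B(x)=x$ in \cite[Counterexample~4.4]{shehu}.

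\section{Discussion and open problems}\label{sec:disc}
\paragraph{Limitations.}
We do not determine $\varkappa^\star$ exactly: the two bounds differ by less than $0.009$. The endpoint $\varkappa=\varkappa_\beta$ is not treated. The divergent instances depend on $\varkappa$ and on the filter, and their dimension is large. Step~4 of Lemma~\ref{lem:real} does not keep the global Lipschitz constant below $\varkappa/\lambda_0$. The rule \eqref{eq:rule} never sees that constant, but for this reason the examples do not show divergence for constant steps $\lambda<1/(\sqrt3L)$. They show that a convergence proof for that whole range needs more information about $B$, such as its values at points the method never queries.

\begin{openproblem}
Is $\varkappa^\star$ the infimum of the $\varkappa$ for which a $(0,\varkappa)$-pulse exists? In which dimension does divergence with $\beta_k\equiv0$ and $\varkappa<1/\sqrt3$ first occur?
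\end{openproblem}

\section{Conclusion}
The constant $\frac16$ in the main theorem of \cite{shehu} can be replaced by $0.525$ and cannot be replaced by $0.535$, even for strongly monotone problems on polyhedral cones. Without constraints, the rotation value $1/\sqrt3$ is the threshold for a vanishing filter, and a filter tending to $\beta$ lowers it to $(1-\beta)/\sqrt{3-\beta}$.

\appendix
\section{Assembly of the multipliers}\label{app}
We prove Lemma~\ref{lem:mult}. Let $y=|1-w|^2=2-w-\bar w\in[0,4]$.

\medskip\noindent\emph{Step A (a certificate on the unit circle).}
Define $Q=q_0+\sum_{j\ge1}q_j(w^j+\bar w^j)$, $P=\sum_jp_j\bar w^j$, $\Phi=\sum_j\phi_jw^j$ and $\Theta=\sum_j\theta_jw^j$ by the upper half of the table below. The lower half lists $10^6$ times the coefficient of $w^{\pm j}$ in three real trigonometric polynomials. All entries are exact.
\begin{center}\footnotesize
\begin{tabular}{lrrrrrrrr}
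\toprule
$j$&0&1&2&3&4&5&6&7\\
\midrule
$10^3q_j$&308&240&172&107&55&22&5&0\\
$10^3p_j$&1253&237&159&88&39&10&0&0\\
$10^3\phi_j$&$-55$&293&121&17&$-25$&$-28$&$-17$&$-5$\\
$10^3\theta_j$&68&130&190&242&242&190&130&68\\
\midrule
$1-3\vartheta+(1-y)Q$&344000&240000&175000&120000&74000&38000&17000&5000\\
$|\Phi|^2$&105527&22231&$-4610$&$-11812$&$-8971$&$-4046$&$-530$&275\\
$|\Theta|^2$&232376&217604&180720&131932&82312&42740&17680&4624\\
first minus the others&6097&165&$-1110$&$-120$&659&$-694$&$-150$&101\\
\bottomrule
\end{tabular}
\end{center}
In the last row the absolute values for $j\ge1$ add up to $2999<6097/2$. Hence
\[
\mathcal R:=1-3\vartheta+(1-y)Q-|\Phi|^2\ge0 .
\]
Put $\sigma=\vartheta+yQ$ and $m=\vartheta+yP$. Taking second differences of $(q_j)$ and $(p_j)$,
\begin{align*}
\sigma&=\vartheta+\sum_{j=2}^7s_j|1-w^j|^2,&10^3(s_j)&=(3,13,19,16,12,5),\\
m&=\vartheta+1.253(1-w)+\sum_{j=1}^6\ell_j(1-\bar w^j),&10^3(\ell_j)&=(938,7,22,20,19,10).
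\end{align*}
In particular $\sum_js_j=0.068$ and $0<\sigma\le0.548$. Comparing coefficients gives $P-\vartheta w-Qw(2-w)=(1-w)(1+\Phi)$. Since $(1-w)^2=-wy$, this means
\begin{equation}\label{eq:factor}
m-\sigma w(2-w)=y(1-w)(1+\Phi).
\end{equation}
Using $2\re[(1-\bar w)w(2-w)]=y(1-y)$, we obtain
\begin{equation}\label{eq:circle}
2\re[(1-\bar w)m]-y^2|1+\Phi|^2-\vartheta y(1+2y)=y^2\mathcal R\ge0 .
\end{equation}

\medskip\noindent\emph{Step B ($0.93\le t<1$).}
Put $\gamma=1/t$ and $\tau=1-t$. Then $\gamma\tau=\gamma-1\le0.0753$ and $\gamma^8\le1.79$. Take
\[
\sigma_t=\gamma^2\sigma,\qquad m_t=m+2(\gamma-1)\sigma w,\qquad\nu_t=\gamma .
\]
We first check admissibility. For $\sigma_t$, use $|1-w^j|^2=\gamma^j|1-\zeta^j|^2-(\gamma^j+t^j-2)$ and $0.068\cdot0.79<\vartheta$. For $m_t$, write $m_t=m_t(1)+\sum_{0<|j|\le8}\mu_j(1-w^j)$, where $m_t(1)\ge\vartheta$. Here $\mu_1=1.253-0.824(\gamma-1)>0$. The other $\mu_j$ are those of $m$, increased by nonnegative amounts whose sum is $0.272(\gamma-1)\le0.021$. For $j\ge1$ we have $1-w^j=\gamma^j(1-\zeta^j)-(\gamma^j-1)$, and likewise for the conjugate. So it suffices that
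\[
\sum_j\mu_j(\gamma^{|j|}-1)\le(1.253+0.938)\cdot0.0753+(0.078+0.021)\cdot0.79<\vartheta .
\]

Next, $m_t-\sigma_t\zeta(2-\zeta)$ equals the left side of \eqref{eq:factor}, and
\begin{gather*}
\nu_t|1-\zeta|^2=y+\gamma\tau^2,\qquad|\zeta(2-\zeta)|^2=(1-\tau^2)^2+2t^3y\le1+2t^3y,\\
2\re[(1-\bar\zeta)m_t]=2\re[(1-\bar w)m]+2\tau\re(\bar wm)+2\gamma\tau\sigma(2\tau-y).
\end{gather*}
Inserting these into $\mathcal G_t$ and using \eqref{eq:circle} gives
\[
\mathcal G_t/\tau\ge2\re(\bar wm)-2\gamma\sigma y+2\vartheta(1+t+t^2)y^2-\vartheta\gamma\tau(1+2y).
\]
Since $\sum_{j\ge1}p_j=0.533$, we have $2\re(\bar wm)\ge(\vartheta+1.253y)(2-y)-1.066y$. Moreover $2\gamma\sigma\le1.18$, $2\vartheta(1+t+t^2)\ge1.54$ and $\vartheta\gamma\tau\le0.021$. Therefore
\[
\mathcal G_t/\tau\ge0.531-0.058y+0.287y^2>0 .
\]

\medskip\noindent\emph{Step C ($0<t<0.93$).}
Put $Y=|1-\zeta|^2$ and take $\sigma_t=\frac12$, $m_t=\frac12+Y$, $\nu_t=1$. Let $\alpha=\re(1-\zeta)=(Y+1-t^2)/2$. Then $|m_t-\sigma_t\zeta(2-\zeta)|^2=Y(Y/4+2\alpha^2)$ and $|2-\zeta|^2=2-t^2+2Y$, so
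\[
\mathcal G_t=\tfrac12t^2(1-t^2)+\bigl(\tfrac14-\vartheta t^2(2-t^2)\bigr)Y+\bigl(\tfrac12-2\vartheta t^2\bigr)Y^2 .
\]
If $t^2\le\frac12$, all three coefficients are positive. If $\frac12\le t^2\le0.93^2$, then $\mathcal G_t\ge0.058-0.026Y+0.022Y^2$, and this quadratic has negative discriminant. \qed

\begin{thebibliography}{99}\small
\bibitem{ap} I.~Anagnostides and I.~Panageas, Frequency-domain representation of first-order methods: a simple and robust framework of analysis, arXiv:2109.04603, 2021.
\bibitem{chang} X.~Chang, J.~Li and J.~Yang, Averaged proximal reflected gradient method for monotone variational inequalities, arXiv:2609.06409, 2026.
\bibitem{gtd} B.~Goujaud, A.~Taylor and A.~Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291, 2023.
\bibitem{kato} T.~Kato, On an inequality of Hardy, Littlewood, and P\'olya, \emph{Adv. Math.} 7 (1971), 217--218.
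\bibitem{kirszbraun} M.~D.~Kirszbraun, \"Uber die zusammenziehende und Lipschitzsche Transformationen, \emph{Fund. Math.} 22 (1934), 77--108.
\bibitem{lrp} L.~Lessard, B.~Recht and A.~Packard, Analysis and design of optimization algorithms via integral quadratic constraints, \emph{SIAM J. Optim.} 26 (2016), 57--95.
\bibitem{malitsky} Yu.~Malitsky, Projected reflected gradient methods for monotone variational inequalities, \emph{SIAM J. Optim.} 25 (2015), 502--520.
\bibitem{ntv} N.~H.~Nguyen, T.~Q.~Trinh and P.~T.~Vuong, The Popov's algorithm with optimal bounded stepsize for generalized monotone variational inequalities, preprint, 2026 (cited from memory; not used in the proofs).
\bibitem{ou} H.~Ou, A.~Themelis and P.~Latafat, An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity, arXiv:2609.15936, 2026.
\bibitem{popov} L.~D.~Popov, A modification of the Arrow--Hurwicz method for search of saddle points, \emph{Math. Notes} 28 (1980), 845--848.
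\bibitem{ryu} E.~K.~Ryu, A.~B.~Taylor, C.~Bergeling and P.~Giselsson, Operator splitting performance estimation: tight contraction factors and optimal parameter selection, \emph{SIAM J. Optim.} 30 (2020), 2251--2271.
\bibitem{shehu} Y.~Shehu, A parameter-free adaptive reflected gradient method for monotone variational inequalities, arXiv:2609.18355, 2026.
\bibitem{shehu2} Y.~Shehu, The sharp step-size constant for one-call reflection splittings on monotone inclusions, arXiv:2609.18373, 2026.
\bibitem{zf} G.~Zames and P.~L.~Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, \emph{SIAM J. Control} 6 (1968), 89--108.
\bibitem{zhang} G.~Zhang, X.~Bao, L.~Lessard and R.~Grosse, A unified analysis of first-order methods for smooth games via integral quadratic constraints, arXiv:2009.11359, 2020.
\end{thebibliography}
\end{document}
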